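# The Price of a Coupling Proof

Claude

*Autonomous unpublished manuscript*

### Lower Bounds on Provable Concentrated Privacy in span-apRHL and Its Extensions

**Abstract.** Relational program logics prove zero-concentrated differential privacy (zCDP) by coupling two runs of a program one sample at a time. When no such proof exists, one may hope to rewrite the program. We show that this hope can fail. We consider coupling proofs of bounded length built from Gaussian shifts, arbitrary pure-DP liftings, arbitrary zCDP liftings of single coin flips, and one-sided steps. Programs may keep any hidden state. This class contains the zCDP derivations of span-apRHL. We give a mechanism with $m$-bit outputs that is $O(\log^2 m/m)$-zCDP, while every proof in the class, for every program within total variation distance $1/8$ of the mechanism, has cost $\Omega(\log m)$. The resulting loss factor $\Omega(m/\log m)$ is optimal up to the logarithm: for finite input spaces, and given suitable deterministic function symbols, span-apRHL can always achieve loss $O(m)$ at this accuracy.

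## 1 Introduction

Differential privacy [DMNS06] is a good target for verification because a bound for a program can be assembled from bounds for its sampling instructions. Sato, Barthe, Gaboardi, Hsu and Katsumata [SBG+19] carried this method over to Rényi differential privacy (RDP) [Mir17], zCDP [BS16] and truncated concentrated privacy [BDRS18]. Their *approximate span-liftings* give the semantics of a logic, span-apRHL, with a rule for each noise distribution and a sequencing rule that adds costs. Relational invariants let the logic reason about values that are never released.

How much of zCDP does this method reach? Step-by-step couplings can miss true properties of a *fixed* program [KR01; Hsu17, §6.2]. But the designer of a private algorithm is free to change the program, so the more important question is the following.

> Does every $\rho$-zCDP mechanism have *some* implementation, perhaps approximate, with a compositional coupling proof of an $O(\rho)$ bound?

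A positive answer would characterize zCDP syntactically, up to constants. There are reasons to expect one. The accuracy of the exponential mechanism can almost be recovered from Gaussian queries [Ste25, LM25]. For a single Rényi order and a small budget, the answer is yes once coin flips are charged their exact cost (Proposition 6.3).

For zCDP the answer is no. We model a proof as a *certificate*: a strategy of bounded length that couples two runs using Gaussian shifts, pure-DP liftings, zCDP liftings of single coins, and one-sided steps. A program is *$r$-certified* if every adjacent pair of inputs has a certificate of cost $r$. A span-apRHL derivation of $(\xi,\rho)$-zCDP makes a program $(\rho+\xi^2/2)$-certified. Call a program an *implementation* of a mechanism if their outputs are within total variation distance $1/8$ on every input.

**Theorem 1.1.** *For each row below and infinitely many values of its parameter, there is a $\rho$-zCDP mechanism such that every $r$-certified implementation satisfies the stated bound.*

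| | Mechanism | $\rho$ | $r$ |
|---|---|---|---|
| (a) | $m$-bit outputs | $O(\log^2 m/m)$ | $\Omega(\log m)$ |
| (b) | $m$-bit outputs | $O(m^{-1/3})$ | $\Omega(m^{1/3})$ |
| (c) | $n$ records | $O(\log^2 n/n^2)$ | $\Omega(\log n/n^{8/5})$ |
| (d) | $m$-bit outputs, $\mathrm{poly}(m)$-bit inputs | $O(\log^2 m/m)$ | $\Omega(\log m)$ |

*In (a)–(c), adjacency is replacement of one record and the inputs are very long. In (d), adjacency is a specific relation on tables.*

In rows (a), (b) and (d), the true privacy loss tends to zero while every provable bound tends to infinity. Row (a) is nearly the worst possible.

**Theorem 1.2.** *Every $\rho$-zCDP mechanism with finitely many inputs and $m$-bit outputs has an implementation that samples only Gaussians and has a span-apRHL derivation of $(0,O(m\rho))$-zCDP. Here expressions may use symbols for Borel functions, and assertions about unmodified variables may be framed.*

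Section 2 explains the obstacles to a lower bound, and Section 3 collects preliminaries. Our contributions follow.

- We define certificates, and show that they transfer inequalities about whole runs, including hidden states (Section 4).
- We prove a general lower bound on their cost by studying the outputs that a run *almost* produces (Section 5). This is the main result.
- We show that span-apRHL derivations are certificates, and give the complementary upper bounds (Section 6).
- We derive Theorem 1.1 from three examples (Section 7).

Sections 8 and 9 discuss related work and the limits of the result. Auxiliary proofs are in the appendix.

## 2 Background: Motivation and Technical Challenges

### 2.1 Concentrated privacy and span-apRHL

Write $D_\alpha(\nu\|\nu')=\frac1{\alpha-1}\log\int (d\nu/d\nu')^\alpha\,d\nu'$ for the Rényi divergence, with natural logarithms. Fix a symmetric adjacency relation. A mechanism $\mathcal M$ is $(\xi,\rho)$-zCDP if
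$$D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\xi+\alpha\rho$$
for all $\alpha>1$ and all adjacent $x,x'$. We omit $\xi$ when it is zero.

A span-lifting relates two distributions through a space $\Omega$ with two maps, its *legs*, and two *witnesses* $\nu_L,\nu_R$ on $\Omega$. The first leg sends $\nu_L$ to the first distribution, and the second sends $\nu_R$ to the second. The cost is a divergence between the witnesses. The sequencing rule of span-apRHL adds the cost of one command to the *worst* cost of the next over all related intermediate states.

A mechanism can instead be private by averaging. Suppose that a dataset determines $d$ symbols and that each record influences only $\log_2 d$ of them. Choose an index $j$ uniformly, and publish $j$ with a noisy copy of symbol $j$. A given record is rarely affected, and this improves the zCDP parameter by a factor of order $\log d$. The obvious program has no proof of this improvement. We must show that no other program has one either.

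### 2.2 Challenge 1: There is no transcript

In an adaptive composition of private queries, all intermediate answers can be released, and a lower bound can examine the released transcript. A relational proof gives no such object. The intermediate states may contain the whole input. The two runs need not agree before the end, and each adjacent pair may use a different coupling.

We use the conditional distribution of the *final output* given the current state. Coupled states have close conditional distributions, however different their memories are.

### 2.3 Challenge 2: A run produces only one output

To contradict a small cost, we want many correct answers from one run. The conditional probability of an output is a martingale. If it moves continuously, then the winning output is one of many that reach a moderate probability. Correct outputs should therefore be common among these *near misses*.

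Near misses can occur at different times, and a pure-DP step can make the martingale jump over all moderate values. We define a weight that handles both problems. It records visits to moderate values together with the conditional probabilities of jumps, and it is stable under coupling.

## 3 Mathematical Preliminaries

Probability measures $\nu_L,\nu_R$ are *$c$-close* if both $D_\alpha(\nu_L\|\nu_R)$ and $D_\alpha(\nu_R\|\nu_L)$ are at most $\alpha c$ for all $\alpha>1$. They are *$\varepsilon$-pure* if $e^{-\varepsilon}\nu_R\le\nu_L\le e^{\varepsilon}\nu_R$.

We use three facts from [BS16]. Post-processing preserves closeness. An $\varepsilon$-pure pair is $\varepsilon^2/2$-close. The Gaussians $\mathcal N(0,I)$ and $\mathcal N(h,I)$ are $|h|^2/2$-close.

Throughout, $\theta=\alpha/(\alpha-1)$. For a $c$-close pair and $f\ge0$, Hölder's inequality gives
$$\Big(\int f\,d\nu_L\Big)^{\theta}\le e^{\alpha c}\int f^\theta\,d\nu_R. \tag{1}$$
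For $p\in[0,1]$ put $\ell(p)=\sqrt{\log(1/p)}$, with $\ell(0)=\infty$. Optimizing over $\alpha$ shows that
$$p^\theta\le e^{\alpha c}p'\ \text{ for all }\alpha>1\quad\Longrightarrow\quad \ell(p')\le\ell(p)+\sqrt c. \tag{2}$$

The next lemma quantifies privacy by averaging.

**Lemma 3.1.** *Let $P,Q$ be distributions of a pair $(j,b)$, with $j$ uniform on $[d]$ under both. Suppose that their conditional distributions given $j$ are $\lambda$-pure for all $j$, and $\lambda_0$-pure for all but a fraction $\delta$ of the indices. Assume $\lambda_0\le\lambda$ and $0<\delta<1$. Then $P,Q$ are $\big(\lambda_0^2/2+2\lambda^2/\log(1/\delta)\big)$-close.*

## 4 Coupling Certificates

### 4.1 Processes and games

**Definition 4.1.** A *process* has a standard Borel state space, partitioned into four Borel sets.

- A *final* state carries an output in a finite set $Y$.
- A *Gaussian* state $s$ moves to $\varphi(s,z)$, where $z\sim\mathcal N(0,I_D)$ and $D$ is fixed by the process.
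- A *coin* state $s$ moves to $\varphi(s,b)$, where $b\sim\mathrm{Bern}(p(s))$ and $0<p(s)<1$.
- A *general* state moves according to an arbitrary probability kernel.

All these data are Borel. We write $K(s)$ for the distribution of the successor of $s$. Each input determines an initial state.

We identify programs with their processes. A state may store the input and all previous samples.

**Definition 4.2.** The *coupling game* is played on pairs of states $(s,s')$. In each round the prover names a standard Borel space $\Omega$, legs giving the next pair of states, and witnesses whose images are the correct successor distributions. The opponent chooses any point of $\Omega$. Four kinds of move are allowed.

- **Shift.** Both states are Gaussian. The prover chooses an orthogonal matrix $U$, a vector $h$, and a conull Borel set $\Omega\subseteq\mathbb R^D$. The legs are $\varphi(s,z)$ and $\varphi(s',Uz+h)$. The witnesses are $\mathcal N(0,I)$ and $\mathcal N(-U^{-1}h,I)$. The cost is $|h|^2/2$.
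- **Pure.** Both states are general. The prover uses any span with $\varepsilon$-pure witnesses. The cost is $\varepsilon^2/2$.
- **Coin.** Both states are coin states. The prover uses any relation $\Omega\subseteq\{0,1\}^2$ between the outcomes, with $c$-close witnesses. The cost is $c$.
- **Solo.** One non-final state, say $s$, steps while the other waits. Here $\Omega$ is a Borel set of full $K(s)$-measure, and both witnesses are $K(s)$. The cost is $0$.

A *certificate of cost $r$* for a postcondition $\Psi$ is a strategy for the prover with two properties. Every play ends in $\Psi$-related final states within a uniformly bounded number of moves. The total cost of every play is at most $r$.

Unless stated otherwise, $\Psi$ is equality of outputs. Strategies need not be measurable or computable. The game is symmetric, and a move of cost $c$ always has $c$-close witnesses.

Pure moves allow any pure-DP mechanism as a primitive, including the exponential mechanism and sparse vector. With $\varepsilon=0$ they allow any exact coupling of two general steps. Adaptive composition is the special case in which the prover keeps all sampled answers equal.

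### 4.2 Basic properties of certificates

A process has *bounded length* if, for some $T$, all runs finish within $T$ steps.

**Lemma 4.3 (Transfer).** *In a process of bounded length, let $(s,s')$ have a certificate of cost $r$. Let $G,G'$ be Borel functions from runs to $[0,1]$. Suppose $G(\omega)\le G'(\omega')$ for the two runs $\omega,\omega'$ of every play. Then for all $\alpha>1$,*
$$(\mathbb E_sG)^\theta\le e^{\alpha r}\,\mathbb E_{s'}G'.$$

*Proof.* Consider a partial play on which the prover has paid $c$. Let $V$ and $V'$ be the conditional expectations of $G$ and $G'$ given the respective partial runs. We prove $V^\theta\le e^{\alpha(r-c)}V'$ by backward induction.

At the end of a play this follows from $G^\theta\le G\le G'$. Suppose the next move costs $c_1$. The new values $V_+,V'_+$ are measurable functions on its span, and $V_+^\theta\le e^{\alpha(r-c-c_1)}V'_+$ at every point. By (1),
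$$V^\theta=\Big(\int V_+\,d\nu_L\Big)^\theta\le e^{\alpha c_1}\int V_+^\theta\,d\nu_R\le e^{\alpha(r-c)}V'.\qquad\square$$

Bounded length is no restriction when there are finitely many certificates. Add a step counter, and stop the process just after the bound on their length. No play reaches this cutoff. Lemma 4.3 with $G'=0$ shows that runs from the certified states reach it with probability zero.

Let $\pi(s,y)$ be the probability of output $y$ starting from $s$, and write $\ell(s,y)=\ell(\pi(s,y))$. The remainder of a certificate is again a certificate. Lemma 4.3 and (2) therefore give the following.

**Corollary 4.4.** *At every position $(s,s')$ of a play of a certificate of cost $r$, and for every output $y$,*
$$\ell(s',y)\le\ell(s,y)+\sqrt r\qquad\text{and}\qquad \ell(s,y)\le\ell(s',y)+\sqrt r .$$

We need three transformations of certificates. Their proofs are in the appendix.

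**Lemma 4.5 (Coins).** *The coin states of a process can be replaced by Gaussian states without changing its output distributions, so that every certificate of cost $r$ becomes one of cost $18r$.*

**Lemma 4.6 (Transitivity).** *In a process without coin states, let $(s,s')$ and $(s',s'')$ have certificates of costs $r$ and $r'$. Then $(s,s'')$ has a certificate of cost $(\sqrt r+\sqrt{r'})^2$ for the composite postcondition. Along each play, the pure parameters of the two certificates at most add, and so do the Euclidean norms of their sequences of shifts.*

**Lemma 4.7 (Subdivision).** *Take a process of bounded length with finitely many inputs, and let $\gamma>0$. Its Gaussian steps can be subdivided, preserving output distributions and certificate costs, so that the following holds on every input. With probability at least $0.99$, no Gaussian step changes any $\pi(\cdot,y)$ by $\gamma$ or more.*

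## 5 A Lower Bound from Near Misses

Fix integers $L\ge1$ and $q\ge2$, and put $d=2^L$.

**Definition 5.1.** A *symbol system* is a finite abelian group $X$ with maps $\chi_j\colon X\to\mathbb Z_q$ for $j\in[d]$, having the following property. For every $L$-element set $B\subseteq[d]$ and every $\sigma\in\mathbb Z_q^B$, there is a designated element $u_{B,\sigma}\in X$ such that
$$\chi_j(x+u_{B,\sigma})=\chi_j(x)+\sigma_j\qquad(x\in X,\ j\in B).$$
An output $(j,b)\in Y=[d]\times\mathbb Z_q$ is *correct for $x$* if $b=\chi_j(x)$.

**Theorem 5.2.** *Let $q\ge(400L)^{70}$. Consider a process without coin states whose inputs form a symbol system. Suppose that its output is correct with probability at least $1/8$ on a uniformly random input. If every pair $(x,x+u_{B,\sigma})$ has a certificate of cost $r$, then*
$$r>\tfrac1{70}\log q.$$

By Lemma 4.5, the bound is $\frac1{1260}\log q$ when coin states are allowed. The program may choose the index $j$ in any way it likes.

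For the rest of this section, suppose to the contrary that $r\le\kappa:=\frac1{70}\log q$. Put
$$\mu=\sqrt\kappa,\qquad w=e^{-\kappa}\le\frac1{400L},$$
so that $\ell(w^{a^2})=a\mu$ for $a\ge0$. We may assume that the process has length at most $T$, with runs resting at their final state. Call a Gaussian step *large* if it changes some $\pi(\cdot,y)$ by at least $w-w^{36}$. By Lemma 4.7, we may assume that on every input a large step occurs with probability at most $0.01$.

### 5.1 Near-miss weights

For $i\in\{0,1,2\}$, define the jump probability
$$a^i(s,y)=\begin{cases}K(s)\{s^+:\ \ell(s^+,y)<(1+i)\mu\}&\text{if $s$ is general and }\ell(s,y)>(6-i)\mu,\\[2pt]0&\text{otherwise.}\end{cases}$$
The *weight* of $y$ on a run $s_0,\dots,s_T$ is
$$Z^i(y)=\min\Big\{1,\ \ \mathbf 1\big[\exists t.\ \ell(s_t,y)\le(6+i)\mu\big]+w^{-(1+i)}\sum_t a^i(s_t,y)\Big\}.$$
These weights depend only on the process and the run. In particular, they do not depend on which certificate is used.

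**Lemma 5.3 (Weights are stable).** *Let $\omega,\omega'$ be the runs of a play of a certificate of cost at most $\kappa$. For $i\in\{0,1\}$ and every $y$, we have $Z^i(y)(\omega)\le Z^{i+1}(y)(\omega')$. The same holds with the runs exchanged.*

*Proof.* By Corollary 4.4, if the indicator in $Z^i(y)(\omega)$ is $1$, so is the indicator in $Z^{i+1}(y)(\omega')$.

It remains to compare the sums. Consider a general state $s$ of $\omega$ with $\ell(s,y)>(6-i)\mu$. Let $(s,s')$ be the position from which it steps. Then $\ell(s',y)>(5-i)\mu$.

If the move is solo, Corollary 4.4 shows that every permitted successor $s^+$ satisfies $\ell(s^+,y)>(4-i)\mu\ge(1+i)\mu$. Hence $a^i(s,y)=0$.

Otherwise the move is pure, with $\varepsilon\le\sqrt{2\kappa}\le\kappa$. At every point of its span, the two successors have $\ell$-values within $\mu$. Since $\nu_L\le e^\varepsilon\nu_R$,
$$a^i(s,y)\le e^{\varepsilon}a^{i+1}(s',y)\le w^{-1}a^{i+1}(s',y).$$
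Distinct pure moves use distinct steps of $\omega'$, so these inequalities can be summed. $\square$

**Lemma 5.4 (The total weight is bounded).** *Put $A=200\,w^{-64}$. On every input, $\sum_yZ^2(y)\le A$ with probability at least $0.99$.*

*Proof.* The sequence $\pi(s_t,y)$ is a nonnegative martingale. Let $p$ be its initial value. By the maximal inequality, it reaches $w^{64}$ with probability at most $p\,w^{-64}$.

The expectation of $\sum_ta^2(s_t,y)$ is the expected number of general steps that take this martingale from below $w^{16}$ to above $w^9$. By Doob's upcrossing inequality, this is at most $p/(w^9-w^{16})\le2p\,w^{-9}$. Therefore
$$\mathbb E Z^2(y)\le p\,(w^{-64}+2w^{-12})\le2p\,w^{-64}.$$
Sum over $y$ and apply Markov's inequality. $\square$

Call an input *light* if each of its correct outputs has probability at most $w$.

**Lemma 5.5 (Most inputs are light).** *A uniformly random input is light with probability at least $0.99$.*

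*Proof.* Write $p_x$ for the output distribution on $x$. Fix $j$ and $v\in\mathbb Z_q$. Choose $B\ni j$ and $\sigma$ with $\sigma_j=v$, and put $x'=x+u_{B,\sigma}$. By Corollary 4.4,
$$p_x(j,\chi_j(x))>w\quad\Longrightarrow\quad p_{x'}(j,\chi_j(x')-v)>w^4 .$$
The input $x'$ is uniform when $x$ is. Summing over $j$ and $v$ gives
$$q\sum_j\Pr_x\big[p_x(j,\chi_j(x))>w\big]\le\mathbb E_x\,\#\{y:p_x(y)>w^4\}\le w^{-4}.$$
Since $q=w^{-70}$, the probability of not being light is at most $w^{66}$. $\square$

**Lemma 5.6 (Success creates many correct near misses).** *On a light input,*
$$\Pr\Big[\sum_{y\text{ correct}}Z^0(y)\ge2L\Big]\ge\Pr[\text{the output is correct}]-0.02.$$

*Proof.* Let $Z_t(y)$ be $Z^0(y)$ computed from $s_0,\dots,s_t$ only, and set $Z_{-1}(y)=0$. This sequence is adapted and nondecreasing. Define stopping times
$$\tau_y=\min\{t:Z_t(y)=1\},\qquad \tau=\min\Big\{t:\sum_{y\text{ correct}}Z_t(y)\ge2L\Big\},$$
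with $\min\varnothing=\infty$. For $t^*=\min(\tau-1,T)$, we have $\sum_{y\text{ correct}}Z_{t^*}(y)<2L$.

Consider runs that output a given correct $y$, have no large step, and satisfy $\tau=\infty$. On these runs $\ell(s_T,y)=0$, so $\tau_y\le T$. There are two cases.

*Case 1: $\pi(s_{\tau_y},y)\le w$.* Conditioning on the run up to time $\tau_y$ bounds the probability of this case by
$$w\Pr[\tau_y<\tau]\le w\,\mathbb EZ_{t^*}(y).$$

*Case 2: $\pi(s_{\tau_y},y)>w$.* Lightness gives $\tau_y\ge1$. At time $t=\tau_y-1$ we have $Z_t(y)<1$, and hence $\pi(s_t,y)<w^{36}$. The next step is not large, so $s_t$ is general. That step is a jump of the kind measured by $a^0(s_t,y)$. The probability of this case is therefore at most
$$\mathbb E\sum_{t<\min(\tau_y,\tau)}a^0(s_t,y)\le w\,\mathbb EZ_{t^*}(y).$$
The last inequality holds run by run, because the truncation in $Z_t(y)$ is inactive before $\tau_y$.

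Summing both cases over correct $y$ gives at most $4Lw\le0.01$. Large steps contribute at most another $0.01$. $\square$

### 5.2 Proof of Theorem 5.2

For an $L$-set $B$ and $v\in\mathbb Z_q^B$, define two tests on runs:
$$G_{B,v}=\mathbf 1\Big[\sum_yZ^2(y)\le A\Big]\prod_{j\in B}Z^0(j,v_j),\qquad
G'_{B,v}=\mathbf 1\Big[\sum_yZ^1(y)\le A\Big]\prod_{j\in B}Z^1(j,v_j).$$
Let $g_x(B,v)$ and $g'_x(B,v)$ be their expectations on input $x$.

Lemma 5.3, used in both directions, shows that $G_{B,v}(\omega)\le G'_{B,v}(\omega')$ on every play. Apply Lemma 4.3 with $\alpha=L+1$, so that $\theta=1+1/L$. We obtain
$$g_x(B,v)^\theta\le e^{(L+1)\kappa}\,g'_{x+u_{B,\sigma}}(B,v). \tag{3}$$
We take $v=\chi_B(x):=(\chi_j(x))_{j\in B}$ and average over uniform $x$, $B$ and $\sigma$. Write $N=\binom dL$.

*The left side is large.* By Lemmas 5.4–5.6, with probability at least $1/8-0.04>1/12$ over the input and the run, both
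$$\sum_yZ^2(y)\le A\qquad\text{and}\qquad\sum_jZ^0(j,\chi_j(x))\ge2L .$$
If numbers in $[0,1]$ have sum at least $2L$, their $L$-th elementary symmetric polynomial is at least $L^L/L!\ge1$. To see this, choose the factors in order: at each stage the unused numbers sum to at least $L$.

On the event above we thus have $\sum_BG_{B,\chi_B(x)}\ge1$. By Jensen's inequality, the average of the left side of (3) is at least $(12N)^{-\theta}$.

*The right side is small.* Put $x'=x+u_{B,\sigma}$. Then $x'$ is uniform and independent of $(B,\sigma)$. Since $v=\chi_B(x')-\sigma$, the triple $(x',B,v)$ is uniform. On every run,
$$\sum_{B,v}G'_{B,v}\le \mathbf 1\Big[\sum_yZ^1(y)\le A\Big]\Big(\sum_yZ^1(y)\Big)^L\le A^L.$$
So the average of $g'_{x'}(B,v)$ is at most $A^L/(Nq^L)$.

Combining the two bounds, and using $N^{1/L}\le d=2^L$, gives
$$(q/A)^L\le12^\theta N^{1/L}e^{(L+1)\kappa}\le144\cdot2^L\,e^{2L\kappa}.$$
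Hence
$$q\le288\,Ae^{2\kappa}=57600\,e^{66\kappa}<e^{68\kappa},$$
because $e^{2\kappa}\ge400^2$. This contradicts $q=e^{70\kappa}$. $\square$

## 6 Case Study: The Program Logic span-apRHL

We use the rules of [SBG+19], including those in its appendix. As in the examples there, assertions about unmodified variables may be carried through a rule.

One rule needs a comment. In the preprint, the first premise of [zCDP-Trans] has second grade $(k^2-1)\rho$. Two consecutive Gaussian shifts show that this must be $(k-1)^2\rho$, as in the group privacy bound of [BS16]. We use the corrected rule. It combines $(\xi(k-1)H_{k-1},(k-1)^2\rho)$ and $(\xi,\rho)$ into $(\xi kH_k,k^2\rho)$, where $H_k$ is the $k$-th harmonic number.

### 6.1 Derivations are certificates

The states of a pWHILE program are its configurations. A configuration about to execute $\mathtt{Gauss}$ is Gaussian. Every other non-final configuration is general.

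**Proposition 6.1.** *Suppose span-apRHL derives $c_1\sim^{\mathtt{zCDP}}_{\xi,\rho}c_2\colon\Phi\Rightarrow\Psi$. Then every pair of $\Phi$-related memories has a certificate for $\Psi$ of cost $\rho+\xi^2/2$.*

*Proof.* We construct strategies by induction on derivations, treating a DP judgment of grade $(\xi,0)$ as having $\rho=0$. The invariant is that, on every play, the shifts cost at most $\rho$ in total and the pure parameters sum to at most $\xi$. The number of moves will be bounded in terms of the derivation. Since $\sum\varepsilon_t^2\le(\sum\varepsilon_t)^2$, this proves the claim.

*Atomic rules.* The rules [assn] and [skip], and the evaluation of guards, use pure moves with $\varepsilon=0$. The Laplace and Bernoulli rules couple the samples by equality, with $\xi$-pure witnesses. For [zCDP-G], the samples are $e_1+\sigma z$ and $e_2+\sigma z'$. The shift $h=(e_1-e_2)/\sigma$ makes them equal within the stated cost. None of these moves changes other variables.

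*Structural rules.* The rule [seq] concatenates strategies. The rules [cond] and [case] select a strategy according to the current position, and [weak] keeps it unchanged. The rule [while] concatenates at most $n$ strategies for the body, using each value of the variant at most once.

*Transitivity and conversions.* Lemma 4.6 combines grades into $(\xi_1+\xi_2,(\sqrt{\rho_1}+\sqrt{\rho_2})^2)$. This covers [zCDP-Trans], and [DP-Trans] when $\delta=0$. The rule [D/z] leaves the invariant unchanged. The remaining rules conclude RDP judgments, truncated judgments, or DP judgments with $\delta>0$. No rule leads from these back to the judgments considered here. $\square$

### 6.2 What reimplementation can achieve

The following statement gives Theorem 1.2 at $\eta=1/16$.

**Theorem 6.2.** *Let $\mathcal M$ be $\rho$-zCDP, with finitely many inputs and outputs in $\{0,1\}^m$. Let $0<\eta<1/2$, and allow symbols for Borel functions in expressions. There is a straight-line program that samples only Gaussians, is within total variation distance $2\eta$ of $\mathcal M$ on every input, and has a derivation of grade*
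$$\Big(0,\ O\big(\rho\,(m+\log(1/\eta))\,\eta^{-2}\log(1/\eta)\big)\Big).$$

The program uses the tree search of [Ste25] to find the winner of a race between exponential clocks. We make no claim about its running time.

The situation is different when only one Rényi order must be certified.

**Proposition 6.3.** *Let $\mathcal M$ be $(\alpha,\rho)$-RDP with finite input and output sets, and suppose $(\alpha-1)\rho\le1$. For $0<\eta<1$, it is within total variation distance $\eta$ of an input-independent function of finitely many independent biased coins. For each adjacent pair of inputs, the order-$\alpha$ divergences of corresponding coins sum to at most $2\rho\log(2/\eta)$.*

In this range, [seq], [case] and an exact rule for coins lose only a factor depending on the accuracy. Theorem 5.2 shows that an exact rule for coins does not have this effect for zCDP.

## 7 Examples

We now prove Theorem 1.1. Throughout, $L$ is large, $d=2^L$, and $q\ge(400L)^{70}$ is a power of two. Put $\lambda=\log q$. Outputs have $m=L+\log_2q$ bits.

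Each mechanism below is correct with probability at least $1/4$ on the inputs of its symbol system. Every implementation is therefore correct with probability at least $1/8$. We remove coin states by Lemma 4.5, which affects only constants.

### 7.1 Overlapping sums

A dataset has one record $x_B\in\mathbb Z_q^B$ for each $L$-set $B\subseteq[d]$. Put
$$X=\prod_B\mathbb Z_q^B,\qquad \chi_j(x)=\sum_{B\ni j}x_B(j).$$
Let $u_{B,\sigma}$ add $\sigma$ to record $B$. This is a symbol system in which $x$ and $x+u_{B,\sigma}$ differ in at most one record.

The mechanism draws $j$ uniformly, then draws $b$ with probability proportional to $q^{\mathbf 1[b=\chi_j(x)]}$. It is correct with probability $q/(2q-1)>1/2$.

Replacing a record changes at most $L$ symbols. Lemma 3.1, with $\lambda_0=0$ and $\delta=L/d$, shows that the mechanism is $O(\lambda^2/L)$-zCDP. By Theorem 5.2, every $r$-certified implementation has $r=\Omega(\lambda)$. Taking $\lambda=\Theta(\log L)$ proves row (a). Taking $\lambda=\Theta(L^{1/3})$ proves row (b).

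### 7.2 Few records

We pack the previous dataset into polynomially many long records. Let $\lambda=\Theta(\log L)$, and put
$$g=4L^2,\qquad s=64\lceil\sqrt L\rceil,\qquad n=gs,\qquad R=n/64.$$

**Lemma 7.1.** *There are $g$-element sets $I(B)\subseteq[n]$, indexed by the $L$-sets $B$, with the following property. For every $S\subseteq[n]$ of size at most $R$, at most $4s$ sets $B$ satisfy $|I(B)\cap S|\ge g/4$.*

*Proof.* Divide $[n]$ into $g$ blocks of size $s$. Independently for each $B$, choose one uniform position from each block.

For fixed $S$, the overlap has mean at most $g/64$. By the Chernoff bound, it reaches $g/4$ with probability at most $(e/16)^{g/4}\le2^{-g/2}$. There are at most $2^{L^2}=2^{g/4}$ sets $B$. So the probability that $4s+1$ of them have such an overlap is at most $2^{-g(4s+1)/4}<2^{-n}$. Take a union bound over $S$. $\square$

A dataset is now $z=(z_1,\dots,z_n)\in X^n$. Encode $x\in X$ by setting $\mathrm{enc}(x)_i(B)=x_B$ when $i\in I(B)$, and $0$ otherwise.

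Let $D(z)$ be the Hamming distance from $z$ to the set of encodings. Let $e_B(z)$ be $g$ minus the largest multiplicity among the values $z_i(B)$, $i\in I(B)$. Writing $[\cdot]_0^1$ for clipping to $[0,1]$, put
$$c(z)=\big[1-D(z)/R\big]_0^1,\qquad c_j(z)=\min_{B\ni j}\big[2-4e_B(z)/g\big]_0^1 .$$
If $c_j(z)>0$, every $B\ni j$ has a strict majority value. These values determine a decoded symbol $\hat\chi_j(z)$.

The mechanism draws $j$ uniformly, then draws $b$ with probability proportional to
$$q^{\,c(z)\,c_j(z)\,\mathbf 1[b=\hat\chi_j(z)]}.$$
The exponent is zero when $c_j(z)=0$. On encodings, this is the mechanism of Section 7.1.

*Privacy.* Let $z,z'$ be adjacent. If $c_j$ is positive on both, their decoded symbols agree, because $g$ is even and both majorities are strict. The product $c\,c_j$ changes by at most $1/R+4/g\le5/g$. So the conditional distributions given $j$ are $5\lambda/g$-pure.

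If $c(z)=c(z')=0$, the output distributions coincide. Otherwise $z$ and $z'$ agree with a common encoding outside a set $S$ of size at most $R$. By Lemma 7.1, $c_j(z)=c_j(z')=1$ for all but $4sL$ indices $j$. For the indices where this holds, the conditional distributions are $\lambda/R$-pure. Lemma 3.1 now gives
$$\rho=O\Big(\frac{\lambda^2}{g^2L}\Big)=O\Big(\frac{\log^2n}{n^2}\Big).$$

*Certificates.* The encodings of $x$ and $x+u_{B,\sigma}$ differ in at most $g$ records. If an implementation is $r$-certified, Lemma 4.6 gives these pairs certificates of cost $O(g^2r)$. Theorem 5.2 yields
$$r=\Omega(\lambda/g^2)=\Omega(\log n/n^{8/5}).$$
This proves row (c).

### 7.3 Short inputs

Again let $\lambda=\Theta(\log L)$. Put $H=L^3$, and let $\mathbb F$ be a prime field whose size lies between $qH+L^2$ and twice that number.

Identify $[d]$ with the polynomials over $\mathbb F$ of degree less than $L$ with coefficients in $\{0,1\}$. Their graphs $\Gamma_j\subseteq\mathbb F^2$ pairwise share fewer than $L$ cells, as in a Nisan–Wigderson design [NW94].

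An input is a table $x\in X=\mathbb Z_{qH}^{\mathbb F^2}$, which takes $\mathrm{poly}(L)$ bits. Two tables are adjacent if their difference has entries in $\{0,\pm1\}$ and is supported on a union of $L$ graphs. Define
$$t_j(x)=\sum_{a\in\Gamma_j}x(a)\bmod qH,\qquad \chi_j(x)=\lfloor t_j(x)/H\rfloor .$$
For $j\in B$, the graph $\Gamma_j$ has at least $qH$ cells outside the other graphs indexed by $B$. Let $u_{B,\sigma}$ put a $1$ in $\sigma_jH$ of these cells, for each $j\in B$. This is a symbol system, and $x$ is adjacent to $x+u_{B,\sigma}$.

Let $\Delta_{j,b}(x)$ be the cyclic distance from $t_j(x)$ to $\{bH,\dots,bH+H-1\}$. The mechanism draws $j$ uniformly, then draws $b$ with probability proportional to $q^{[1-\Delta_{j,b}(x)/H]_0^1}$. The correct symbol has weight $q$, and at most three symbols have weight above $1$. So the mechanism is correct with probability at least $1/4$.

On adjacent inputs, the conditional distributions are always $2\lambda$-pure. For all but $L$ indices, $t_j$ changes by at most $L^2$, and they are $2\lambda/L$-pure. Lemma 3.1 gives $\rho=O(\lambda^2/L)$, while Theorem 5.2 gives $r=\Omega(\lambda)$. This proves row (d). $\square$

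## 8 Related Works

**Liftings and coupling strategies.** Two-witness liftings for divergences are due to Barthe and Olmedo [BO13]. The spans, the zCDP liftings and the logic studied here come from [SBG+19], and Sato and Katsumata [SK22] extend that approach to general monads. These works establish soundness and composition.

Albarghouthi and Hsu [AH18] view a privacy proof as a winning coupling strategy, and our game follows that idea. Shift couplings with hidden state also underlie privacy amplification by iteration [FMTT18]. Lemma 4.3 is a version of the soundness argument for such proofs that applies to functions of whole runs.

**Completeness.** Kumar and Ramesh [KR01] give a rapidly mixing Markov chain for which no causal coupling proves rapid mixing. Hsu [Hsu17, §6.2] raises the corresponding concern for relational logics. That obstruction concerns a fixed process, whereas Theorem 5.2 applies to every process solving the task.

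Complete systems are known for other judgments. Avanzini et al. [ABDG25] use quantitative assertions, and Sun, Kulicki and Jiang [SKJ26] use expectation tests for exact couplings. Proofs of these kinds need not be certificates in our sense.

**The power of basic mechanisms.** Steinke [Ste25] asks whether Gaussian queries can match the exponential mechanism for selection. Leeman and Manurangsi [LM25] achieve this up to lower-order factors, exploiting the fact that large gaps make tree search easy. Theorem 6.2 uses their ideas together with the standard exponential race; see, for example, [LE18].

Their query model is a special case of our game. So is Gaussian composition with individual budgets [FZ21]. The last step of our lower bound is a packing argument in the tradition of [HT10, BS16], applied to near misses instead of released outputs. We know of no earlier lower bound on provable zCDP that allows both hidden state and arbitrary reimplementation.

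## 9 Conclusion and Future Work

For mechanisms with $m$-bit outputs and implementations accurate to $1/8$, the worst-case price of a span-apRHL proof of zCDP lies between $\Omega(m/\log m)$ and $O(m)$. The lower bound survives the addition of all pure-DP primitives and exact reasoning about single coins. A logic that loses substantially less needs a principle outside our game, such as the averaging in Lemma 3.1.

The theorem has definite limits. It does not cover axioms that charge an arbitrary many-valued sampler its exact zCDP cost, since such an axiom could name the hard mechanism itself. It also does not cover proofs with an additive failure probability, or proofs that use exact coin costs and a different coupling for each Rényi order. Whether the last kind suffices for a single implementation of every mechanism is open. We also leave open the remaining factor $\log m$, and whether a polynomial separation holds for short records under replacement adjacency.

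## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Put $t=\alpha-1$ and $\Lambda=\log(1/\delta)$. If $t\lambda>\Lambda/2$, then $D_\alpha(P\|Q)\le\lambda\le2\alpha\lambda^2/\Lambda$.

Otherwise, put $u=\min(t\lambda,\ t\alpha\lambda^2/2)$. Averaging over $j$ gives
$$e^{tD_\alpha(P\|Q)}\le e^{t\alpha\lambda_0^2/2}+\delta(e^u-1).$$
Since $e^u\le\delta^{-1/2}$ and $\sqrt\delta\le2/\Lambda$,
$$\delta(e^u-1)\le\delta ue^u\le\sqrt\delta\,t\alpha\lambda^2/2\le t\alpha\lambda^2/\Lambda.$$
Now use $\log(a+b)\le\log a+b$ for $a\ge1$ and $b\ge0$. The reverse divergence is bounded in the same way. $\square$

### A.2 Proof of Lemma 4.5

Let $\mathsf F$ be the standard normal distribution function. Implement a coin of bias $p$ by returning $1$ exactly when one Gaussian coordinate $z$ is at most $a=\mathsf F^{-1}(p)$.

First we show that $\psi(t)=\ell(\mathsf F(-t))$ satisfies $\psi'\ge1/3$ for $t\ge0$. The Gaussian hazard rate $\mathsf h=(\psi^2)'$ is increasing, and $\mathsf h(t)\ge\max(t,\sqrt{2/\pi})$. Hence
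$$\psi(t)^2\le\log2+t\,\mathsf h(t)\le\tfrac94\mathsf h(t)^2,$$
and $\psi'=\mathsf h/(2\psi)\ge1/3$.

Consider a coin move of cost $c$ with relation $\Omega$, biases $p,p'$ and thresholds $a,a'$. If $\Omega=\{0,1\}^2$, use shift $0$.

Otherwise, relabel outcomes so that $(1,0)\notin\Omega$. Relabelling amounts to reflecting a Gaussian coordinate, apart from a null set. Both coins are nondegenerate, so $(0,0),(1,1)\in\Omega$. On $\Omega$, a left outcome $1$ forces a right outcome $1$, and a right outcome $0$ forces a left outcome $0$. By (1) and (2),
$$\ell(p')\le\ell(p)+\sqrt c,\qquad \ell(1-p)\le\ell(1-p')+\sqrt c.$$
Suppose $a>a'$. The bound on $\psi'$ and the first inequality show that the negative part of $[a',a]$ has length at most $3\sqrt c$. The second inequality gives the same for the positive part. Thus $a-a'\le6\sqrt c$ in all cases.

If $(0,1)\in\Omega$, use the shift $h=\min(0,a'-a)$. If $(0,1)\notin\Omega$, symmetry gives $|a-a'|\le6\sqrt c$, and we use $h=a'-a$. In both cases the outcomes lie in $\Omega$, and $h^2/2\le18c$. Solo moves remain solo moves. $\square$

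### A.3 Proof of Lemma 4.6

The prover follows both strategies and keeps track of the middle state herself. If either strategy requests a solo move of an outer state, she makes it. Otherwise, either both games have ended or both strategies request a step of the middle state. There are four cases.

1. *Both moves are solo.* She chooses a middle successor permitted by both.

2. *Exactly one move is solo.* From the span of the other move, she removes the points whose middle successor is forbidden by the solo move. These points are null for both witnesses, which are mutually absolutely continuous. The outer leg maps the remaining points onto an analytic set of full measure. She makes a solo move on a Borel subset of full measure, and continues from any preimage of the opponent's choice.

3. *Both moves are shifts*, say $(U,h)$ and $(U',h')$. She plays $(U'U,\ U'h+h')$, excluding the null sets of both moves.

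4. *Both moves are pure*, with witnesses $(\nu_L,\nu_R)$ and $(\nu'_L,\nu'_R)$. The measures $\nu_R$ and $\nu'_L$ have the same image on the middle state space. Let $\zeta$ be their conditionally independent product over that image, a measure on the fibre product of the two spans. She uses the witnesses
$$\frac{d\nu_L}{d\nu_R}(\omega)\,\zeta\qquad\text{and}\qquad\frac{d\nu'_R}{d\nu'_L}(\omega')\,\zeta .$$
They have the required outer images and are $(\varepsilon+\varepsilon')$-pure.

In each round, the square root of the new cost is at most the sum of the square roots of the old costs. Minkowski's inequality gives the bounds for the whole play. Each round advances at least one original game, so the length is bounded. $\square$

### A.4 Proof of Lemma 4.7

Replace a Gaussian sample $z$ by $k^{-1/2}(z_1+\dots+z_k)$, drawing the summands in separate steps and storing the partial sum. Replace a shift $(U,h)$ by $k$ shifts $(U,h/\sqrt k)$. They have the same total cost and the same effect on $z$. Replace a solo move by $k$ solo moves. Any excluded null set is excluded at the last of the $k$ steps.

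Realize the partial sums as a Brownian motion $W$ at times $i/k$. During the subdivided step from $s$, the conditional probability of $y$ is then the martingale
$$\mathbb E\big[\pi(\varphi(s,W_1),y)\mid W_t\big]$$
observed at these times. A bounded martingale in the Brownian filtration has a version with continuous paths on $[0,1]$. Its largest increment on the grid therefore tends to zero almost surely as $k\to\infty$. There are finitely many inputs, outputs and original steps, so one sufficiently large $k$ works for all of them. $\square$

### A.5 Proof of Theorem 6.2

Let $p_x$ be the mixture of $\mathcal M(x)$ with the uniform distribution, giving the latter weight $\eta$. This changes the output by at most $\eta$ in total variation and preserves $\rho$-zCDP. All probabilities are now at least $\eta2^{-m}$. By (1) and (2), adjacent inputs satisfy
$$|\log p_x(y)-\log p_{x'}(y)|\le\varepsilon:=2\sqrt{\rho\log(2^m/\eta)}.$$

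*The program.* From input-independent Gaussians, generate independent variables $E_y\sim\mathrm{Exp}(1)$ and a uniformly random bijective labelling of the outputs by $m$-bit strings. Put $T_y=E_y/p_x(y)$.

The program determines a label one bit at a time. In round $i$, let $A_0$ and $A_1$ be the sets of outputs whose labels extend the current prefix by $0$ and by $1$. Sample a Gaussian with mean
$$f_i=\log\min_{y\in A_0}T_y-\log\min_{y\in A_1}T_y$$
and variance
$$\sigma_i^2=\frac{\gamma^2i^2}{2\log(8i^2/\eta)},\qquad\gamma=\eta/16.$$
Append $1$ if the sample is positive, and $0$ otherwise. After $m$ rounds, return the output with the resulting label.

*The derivation.* Use the invariant that the inputs are adjacent and all previous samples are equal. The initial samples cost nothing. Under the invariant, $f_i$ differs by at most $2\varepsilon$ between the runs. The rules [zCDP-G], [assn], [seq] and [weak] give total cost
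$$\sum_{i\le m}\frac{2\varepsilon^2}{\sigma_i^2}=O\big(\varepsilon^2\eta^{-2}\log(1/\eta)\big).$$

*Accuracy.* The minimizer $y^*$ of $T_y$ has distribution $p_x$. The minimum $\tau$ is an independent $\mathrm{Exp}(1)$ variable. Given both, the other differences $T_y-\tau$ are independent exponentials with rates $p_x(y)$.

Let $O_i$ contain the outputs whose labels first differ from that of $y^*$ at bit $i$. The labelling is independent of the clocks, so
$$\mathbb E[p_x(O_i)\mid y^*,\tau]\le\frac{2^{m-i}}{2^m-1}\le2^{1-i}.$$
Consequently,
$$\sum_i\Pr\Big[\min_{y\in O_i}T_y\le\tau e^{\gamma i}\Big]\le\sum_{i\ge1}2^{1-i}(e^{\gamma i}-1)=\frac{4(e^\gamma-1)}{2-e^\gamma}\le8\gamma=\frac\eta2 .$$
The noise in round $i$ exceeds $\gamma i$ in absolute value with probability at most $\eta/(4i^2)$. These probabilities sum to less than $\eta/2$. If none of these events occurs, the program follows the label of $y^*$ in every round. Its output is therefore within $\eta$ of $p_x$. $\square$

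### A.6 Proof of Proposition 6.3

Put $T=\log(2/\eta)$ and $p=\mathcal M(x)$. Divide $[0,T]$ into equal slots of length $h\le\eta/2$. For each slot and each output $y$, flip a coin of bias $1-e^{-hp(y)}$. Return the output attached to the first successful coin, ordering coins first by slot. Return a fixed output if none succeeds.

The coins record which slots contain a point with mark $y$ in a rate-one Poisson process with marks distributed as $p$. The result is the mark of the first point, unless there is no point in $[0,T]$ or another point follows in the same slot. These events have total probability at most $e^{-T}+h\le\eta$.

Each coin is a post-processing of a Poisson variable, and
$$D_\alpha(\mathrm{Poi}(a)\|\mathrm{Poi}(b))=\frac{a^\alpha b^{1-\alpha}-\alpha a+(\alpha-1)b}{\alpha-1}.$$
Let $p'$ be the output distribution on an adjacent input. Summing over slots and outputs bounds the total divergence by
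$$T\,\frac{e^{(\alpha-1)D_\alpha(p\|p')}-1}{\alpha-1}\le2T\rho,$$
since $e^u-1\le2u$ on $[0,1]$. $\square$
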